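# On Hölder continuity of approximate Nash equilibria: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the set of strategy profiles at which each of $N$ players has regret at most a given positive tolerance. For continuous convex games, we find a necessary and sufficient condition for this set to depend continuously on the tolerances, on every product of compact convex strategy sets. A second condition characterizes Lipschitz dependence for $C^1$ data in finite dimensions. When the players interact through a continuous operator $F$, continuity for all such strategy sets and all convex private costs holds exactly when $F$ is a $P_0$-mapping. This is also equivalent to all the approximate equilibrium sets being connected, and to all of them being retracts of the strategy space. If $F$ is in addition $\gamma$-Hölder, the dependence is Hölder with the sharp exponent $\gamma^{N-1}$. If $F$ is monotone, it is Lipschitz, and we find the best constant. Among bimatrix games, and among polymatrix games with no interaction of rank one, the games that are stable in this sense are exactly the hierarchies of weighted zero-sum games.

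**Key words:** Hölder continuity, approximate Nash equilibria, equilibrium problems, variational inequalities, $P_0$-mappings, polymatrix games

## 1. Introduction

Hölder estimates for solutions of parametric equilibrium problems usually rest on strong monotonicity, which tends to force uniqueness. Approximate solutions offer a way to keep the solution map set-valued. This was shown for convex minimization in [5], for scalar equilibrium problems in [3], and for vector problems by Anh, Nguyen, and Tam [4]; see also [2, 12]. The method of [3, 4] moves an approximate solution along a segment towards an exact one. It needs the bifunction to be concave in its first variable.

The Nash equilibrium problem is one of the models that motivate [4], but it lies outside this method. In an $\varepsilon$-Nash equilibrium the regret of *each* player is bounded. Even in a two-player zero-sum matrix game, the bifunction of one player is concave in the first variable only when the interaction is trivial. There is also a real obstruction. The largest regret can have positive local minima, which can trap the descent methods of [9, 19], and there a piece of the approximate equilibrium set disappears as the tolerance decreases. Qualitative convergence results for approximate Nash equilibria can be found in [17]. For smooth monotone problems, the *sum* of the linearized regrets is known to decrease along suitable best-reply directions [13–15], but this does not keep the individual regrets below their tolerances.

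We therefore ask which games have stable approximate equilibria, and at what rate. Since constraint sets are perturbed in this theory, we require stability on every product of compact convex strategy sets. All our necessity statements refer to this requirement, not to one fixed constraint set. The results are as follows.

- Theorem 3.1 characterizes continuity for all continuous convex games, and Lipschitz continuity for finite-dimensional $C^1$ games. The conditions involve the data only.
- Theorems 3.3 and 3.4 are the central results. They concern players coupled through a continuous operator $F$, which covers all finite games. Stability for all convex private costs is equivalent to the $P_0$ property of $F$, and also to the connectedness of all approximate equilibrium sets. For $\gamma$-Hölder $F$, continuity implies Hölder continuity with the sharp exponent $\gamma^{N-1}$.
- Theorem 3.5 treats monotone $F$. The best Lipschitz constant is $(1+\sqrt N)/2$ times the diameter over the tolerance. For bounded $\gamma$-Hölder $F$ and Lipschitz private costs, the best exponent with respect to the strategy sets is $1/(2-\gamma)$.
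- Theorem 4.3 identifies all stable bimatrix games, and all stable polymatrix games with no interaction of rank one.

The $P_0$ property goes back to Moré and Rheinboldt [16]. Its block form, its Tikhonov regularization, and the connectedness of compact *exact* solution sets under it are treated in [10]. To our knowledge, it has not been related before to the stability of approximate equilibria with individual regrets.

Section 2 states the problem and a fixed-point lemma. Section 3 contains the main theorems, followed by examples of their sharpness. Section 4 applies them to parametric variational inequalities, finite games, and quadratic games.

## 2. Preliminaries

For $i=1,\dots,N$, let $A_i$ be a nonempty convex subset of a real normed space $X_i$, and let $A=\prod_iA_i$. Products over the players, including $\mathbb R^N$, carry the maximum norm. We write $H$ for the Hausdorff distance and $\mathbf 1=(1,\dots,1)$.

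Let $\mathcal K$ be the family of products $K=\prod_iK_i$ of nonempty compact convex sets $K_i\subseteq A_i$. A *box* is a member of $\mathcal K$ whose factors are segments or points. For $x,y\in A$ and $t\in[0,1]^N$, put
$$[x,y]_t=\big(x_i+t_i(y_i-x_i)\big)_{i=1}^N,\qquad \operatorname{supp}t=\{i:t_i>0\}.$$

Throughout, the functions $f_i:A\times A_i\to\mathbb R$ are continuous, convex in the second variable, and satisfy $f_i(x,x_i)=0$. For $K\in\mathcal K$, consider the following problem.

(NEP): Find $\bar x\in K$ such that $f_i(\bar x,y_i)\ge0$ for all $i$ and all $y_i\in K_i$.

The *regret* of player $i$ and the approximate solution set for $\varepsilon\in(0,\infty)^N$ are
$$r_i(x)=\max_{y_i\in K_i}\big(-f_i(x,y_i)\big),\qquad \Pi(\varepsilon,K)=\{x\in K:r_i(x)\le\varepsilon_i\ \text{for all } i\}.$$
Each $r_i$ is continuous on $K$. The following special cases will be used.

(i) *Convex games.* If player $i$ has a continuous cost $\theta_i$ that is convex in $x_i$, take $f_i(x,y_i)=\theta_i(y_i,x_{-i})-\theta_i(x)$. Then $\Pi(\varepsilon,K)$ is the usual set of $\varepsilon$-Nash equilibria.

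(ii) *Operator coupling.* Let $F_i:A\to X_i^*$ be norm continuous, and let the *private costs* $g_i:A_i\to\mathbb R$ be continuous and convex. Take
$$f_i(x,y_i)=\langle F_i(x),y_i-x_i\rangle+g_i(y_i)-g_i(x_i).\tag{2.1}$$
For $g=0$ this is a system of variational inequalities.

(iii) *Finite games.* If $F_i$ does not depend on $x_i$, then (2.1) is case (i) with $\theta_i(x)=\langle F_i(x),x_i\rangle+g_i(x_i)$. The mixed extension of every finite game has this form.

**Definition 2.1** (See [10, 16]) The operator $F=(F_1,\dots,F_N)$ is a *$P_0$-mapping* if, for all distinct $x,y\in A$, there is $i$ with
$$x_i\ne y_i\quad\text{and}\quad\langle F_i(x)-F_i(y),x_i-y_i\rangle\ge0 .$$
It is *monotone* if $\sum_i\langle F_i(x)-F_i(y),x_i-y_i\rangle\ge0$ for all $x,y\in A$.

Every monotone operator is a $P_0$-mapping.

The next lemma replaces the segment argument of [3, 4]. Each player moves towards a best reply to the *new* profile, and the individual step lengths are determined together with the replies.

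**Lemma 2.2** *Let $K\in\mathcal K$, $x\in K$, $\varepsilon\in(0,\infty)^N$, and $\tau\in(0,1]$. Let $\psi_i:[0,\tau]^N\times K\to\mathbb R$ be continuous. Then there is $(t,y)\in[0,\tau]^N\times K$ such that, for $z=[x,y]_t$ and every $i$,*

(a) *$y_i$ minimizes $f_i(z,\cdot)$ on $K_i$;*

(b) *$\psi_i(t,y)\ge\varepsilon_i$ if $t_i>0$, and $\psi_i(t,y)\le\varepsilon_i$ if $t_i<\tau$.*

**Proof** Assign to $(t,y)$ the set of all $(t',y')$ such that $y_i'$ minimizes $f_i([x,y]_t,\cdot)$ on $K_i$ and $t_i'$ maximizes $s\mapsto s(\psi_i(t,y)-\varepsilon_i)$ on $[0,\tau]$. This correspondence of the compact convex set $[0,\tau]^N\times K$ into itself has a closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem [11], it has a fixed point. A fixed point satisfies (a) and (b). □

In particular, take $\tau=1$ and $\psi_i=-f_i(z,y_i)$. Since $\psi_i=0$ when $t_i=1$, all $t_i$ are less than $1$. Hence
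$$z\in\Pi(\varepsilon,K),\qquad -f_i(z,y_i)=\varepsilon_i\quad(i\in\operatorname{supp}t).\tag{2.2}$$
Thus $\Pi(\varepsilon,K)$ is nonempty and compact.

## 3. Hölder continuity of approximate equilibrium mappings

We begin with general data and then turn to operator coupling. The largest gain of player $i$ on the way from $x_i$ to $y_i$ is the continuous function
$$m_i(x,y_i)=\max_{w\in[x_i,y_i]}\big(-f_i(x,w)\big)\ge0 .$$
The first condition below says that, whenever a group of players moves towards some targets, the remaining gain of at least one of them decreases or vanishes. The second is its infinitesimal form.

**(P)** For all $x,y\in A$ and $t\in[0,1]^N\setminus\{0\}$, there is $i\in\operatorname{supp}t$ such that $m_i([x,y]_t,y_i)$ is zero or is less than $m_i(x,y_i)$.

**(P′)** Let $x,y\in A$ and $s\in\mathbb R^N_+\setminus\{0\}$ satisfy $-f_i(x,y_i)=m_i(x,y_i)>0$ for all $i\in\operatorname{supp}s$. Then $(Ms)_i>0$ for some $i\in\operatorname{supp}s$, where
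$$M_{ij}=\langle\nabla_{x_j}f_i(x,y_i),y_j-x_j\rangle .$$

In the language of [8], (P′) asks certain principal submatrices of $M$ to be strictly semimonotone.

**Theorem 3.1** (a) *The map $\Pi(\cdot,K)$ is Hausdorff continuous on $(0,\infty)^N$ for every $K\in\mathcal K$ if and only if* (P) *holds.*

(b) *Let the spaces $X_i$ be finite-dimensional, and let each $f_i$ be $C^1$ on an open set containing $A\times A_i$. Then $\Pi(\cdot,K)$ is Lipschitz on $[\bar\varepsilon,\infty)^N$ for all $K\in\mathcal K$ and $\bar\varepsilon>0$ if and only if* (P′) *holds.*

**Proof** **Step 1** *(P) is sufficient.* Let $\varepsilon^k$ and $\tilde\varepsilon^k$ tend to $\varepsilon\in(0,\infty)^N$, and let $x^k\in\Pi(\varepsilon^k,K)$. Choose $z^k=[x^k,y^k]_{t^k}\in\Pi(\tilde\varepsilon^k,K)$ as in (2.2). Let $(x,y,t)$ be a cluster point of $(x^k,y^k,t^k)$, and put $z=[x,y]_t$. For $i\in\operatorname{supp}t$,
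$$m_i(z,y_i)\ge-f_i(z,y_i)=\varepsilon_i\ge r_i(x)\ge m_i(x,y_i).$$
As $\varepsilon_i>0$, condition (P) forces $t=0$. Hence $\|z^k-x^k\|\to0$, which proves continuity.

**Step 2** *(P) is necessary.* Let $(x,y,t)$ violate (P), with $S=\operatorname{supp}t$ of least cardinality. On $Q=\prod_i[0,t_i]$ define
$$\varphi_i(s)=m_i([x,y]_s,y_i),\qquad \Psi(s)=\max_{i\in S}\frac{\varphi_i(s)}{\varphi_i(t)} .$$
For $i\in S$ we have $\varphi_i(t)>0$, so $t_i<1$ and $x_i\ne y_i$. Also $\Psi(0)\le1$. We claim that there are $a\in Q$ and $c>0$ with
$$a_i<t_i\ \ (i\in S),\qquad \Psi(a)=c,\qquad \Psi(s)\ge c\ \ (s\in Q,\ s\ge a).\tag{3.1}$$

If $\Psi\ge1$ on $Q$, take $a=0$ and $c=1$. Otherwise, choose $c\in(\min\Psi,1)$, and let $a$ maximize $\sum_i s_i$ on $\{\Psi\le c\}$. Then $a\ne t$, and the triple $([x,y]_a,y,t')$ with $t_i'=(t_i-a_i)/(1-a_i)$ violates (P). By minimality of $S$, we get $a_i<t_i$ for all $i\in S$. By the choice of $a$, we have $\Psi(s)>c$ whenever $s\ge a$ and $s\neq a$. Continuity now gives (3.1).

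Put $x'=[x,y]_a$. For $i\in S$, let $K_i=[x_i',y_i]$ and $\varepsilon_i=c\varphi_i(t)$. For $i\notin S$, let $K_i=\{x_i\}$ and $\varepsilon_i=1$. Since $r_i(x')=\varphi_i(a)$ for $i\in S$, we have $x'\in\Pi(\varepsilon,K)$.

Every point of $K$ near $x'$ is $[x,y]_s$ with $a\le s\le t$, and its regrets satisfy $r_i\ge\varphi_i(s)$ for $i\in S$. By (3.1), a fixed neighborhood of $x'$ misses $\Pi(q\varepsilon,K)$ for all $q\in(0,1)$. So $\Pi(\cdot,K)$ is discontinuous at $\varepsilon$.

**Step 3** *(P′) is sufficient.* Fix $K$ and $\bar\varepsilon$, and put $D=\operatorname{diam}K$. It suffices to find $k\in\mathbb N$ such that
$$d(x,\Pi(\varepsilon,K))\le kD\delta$$
whenever $\varepsilon\ge\bar\varepsilon\mathbf 1$, $0<\delta\le k^{-2}$, and $x\in\Pi(\varepsilon+\delta\mathbf 1,K)$. Indeed, for larger $\delta$ the distance is at most $D\le k^2D\delta$.

Suppose that each $k$ has a counterexample $(x^k,\varepsilon^k,\delta_k)$. Apply Lemma 2.2 with $\tau_k=k\delta_k\le1/k$ and $\psi_i=-f_i(z,y_i)$, obtaining $t^k,y^k,z^k$. If all $t_i^k<\tau_k$, then $z^k\in\Pi(\varepsilon^k,K)$ and $\|z^k-x^k\|\le kD\delta_k$, which is excluded. Thus $\|t^k\|=\tau_k$.

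Along a subsequence, $t^k/\tau_k\to s\ne0$, $x^k\to x$, $z^k\to x$, and $y^k\to y$. Let $i\in\operatorname{supp}s$. For large $k$,
$$-f_i(z^k,y_i^k)\ge\varepsilon_i^k\ge-f_i(x^k,y_i^k)-\delta_k .$$
So $f_i(z^k,y_i^k)-f_i(x^k,y_i^k)\le\tau_k/k$. Dividing by $\tau_k$ gives $(Ms)_i\le0$. Moreover, $y_i$ minimizes $f_i(x,\cdot)$ on $K_i$, so $m_i(x,y_i)=-f_i(x,y_i)\ge\bar\varepsilon$. This contradicts (P′).

**Step 4** *(P′) is necessary.* Assume the Lipschitz property, and let $(x,y,s)$ violate (P′) with $S=\operatorname{supp}s$ minimal. For $i\in S$, take $K_i=[x_i,y_i]$ and $\varepsilon_i=m_i(x,y_i)$. For $i\notin S$, take $K_i=\{x_i\}$ and $\varepsilon_i=1$. Then $x\in\Pi(\varepsilon,K)$.

For small $\delta>0$ there are uniformly bounded vectors $v^\delta\ge0$, supported in $S$, with $[x,y]_{\delta v^\delta}\in\Pi(\varepsilon-\delta\mathbf 1,K)$. Hence
$$f_i([x,y]_{\delta v^\delta},y_i)-f_i(x,y_i)\ge\delta\qquad(i\in S).$$
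A cluster point $v$ as $\delta\to0$ satisfies $(Mv)_i\ge1$ on $S$.

Let $c>0$ be the largest number for which $s'=s-cv\ge0$. Then $(Ms')_i<0$ on $S$, so $s'\ne0$. Thus $(x,y,s')$ violates (P′) with a smaller support, a contradiction. □

In Lemma 3.2 and Theorems 3.3–3.5, the $f_i$ have the form (2.1). Given $K$, $\varepsilon$, and $x\in K$, call $z=[x,y]_t$ an *adjustment* of $x$ if each $y_i$ minimizes $f_i(z,\cdot)$ on $K_i$ and
$$t_i=1-\frac{\varepsilon_i}{\max\{\rho_i,\varepsilon_i\}},\qquad\text{where }\ \rho_i=\langle F_i(z),x_i-y_i\rangle+g_i(x_i)-g_i(y_i).\tag{3.2}$$
Here $\rho_i$ is the regret of the old strategy $x_i$ against the new profile. Note that
$$\rho_i=\frac{\varepsilon_i}{1-t_i}\ge\varepsilon_i(1+t_i)\qquad(i\in\operatorname{supp}t).\tag{3.3}$$

**Lemma 3.2** *Every $x\in K$ has an adjustment, and all adjustments lie in $\Pi(\varepsilon,K)$.*

*Suppose also that $F$ is a $P_0$-mapping on $K$, that $\operatorname{diam}K\le D$, and that $\varepsilon\ge\bar\varepsilon\mathbf 1$ with $\bar\varepsilon>0$. Let $\omega$ be nondecreasing, with $\omega(0)=0$ and*
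$$\|F_i(u)-F_i(v)\|\le\omega(\|u-v\|)\quad\text{whenever }u,v\in K,\ u_i=v_i .$$
*For $\delta\ge0$, define $\Omega_0(\delta)=0$ and*
$$\Omega_j(\delta)=\frac{\delta+D\,\omega(D\,\Omega_{j-1}(\delta))}{\bar\varepsilon}.$$
*If $x\in\Pi(\varepsilon+\delta\mathbf 1,K)$, then every adjustment $z$ of $x$ satisfies $\|z-x\|\le D\,\Omega_N(\delta)$.*

**Proof** Apply Lemma 2.2 with $\tau=1$ and $\psi_i=(1-t_i)\rho_i$. As before, all $t_i<1$, and (b) gives (3.2). For any adjustment, the convexity of $g_i$ yields
$$r_i(z)=\langle F_i(z),z_i-y_i\rangle+g_i(z_i)-g_i(y_i)\le(1-t_i)\rho_i\le\varepsilon_i .$$

Let $\tau_1<\dots<\tau_k$ be the distinct positive values among the $t_i$, and put $\tau_0=0$. Fix $j\in\{1,\dots,k\}$. Define $w\in K$ by $w_i=z_i$ if $t_i\ge\tau_j$, and $w_i=x_i$ otherwise. Then $\|z-w\|\le D\tau_{j-1}$.

By (3.3), $y_i\ne x_i$ on $\operatorname{supp}t$, so $w\ne x$. The $P_0$ property gives an index $i$ with
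$$t_i\ge\tau_j,\qquad\langle F_i(w)-F_i(x),y_i-x_i\rangle\ge0 .$$
Since $w_i=z_i$, it follows that
$$\begin{aligned}\varepsilon_i(1+\tau_j)\le\rho_i&\le\langle F_i(w),x_i-y_i\rangle+g_i(x_i)-g_i(y_i)+D\omega(D\tau_{j-1})\\&\le r_i(x)+D\omega(D\tau_{j-1}).\end{aligned}$$
Hence $\bar\varepsilon\tau_j\le\delta+D\omega(D\tau_{j-1})$, and $\tau_j\le\Omega_j(\delta)$ by induction. Finally, $k\le N$ and $\Omega_j(\delta)$ is nondecreasing in $j$. □

**Theorem 3.3** *Assume that $F$ is a $P_0$-mapping and that, for some $L\ge0$ and $\gamma\in(0,1]$,*
$$\|F_i(u)-F_i(v)\|\le L\|u-v\|^\gamma\quad\text{whenever }u,v\in A,\ u_i=v_i .\tag{3.4}$$
*Let $K\in\mathcal K$ have diameter at most $D$, and let $\bar\varepsilon>0$. Then, for all private costs and all $\varepsilon,\varepsilon'\in[\bar\varepsilon,\infty)^N$,*
$$H\big(\Pi(\varepsilon,K),\Pi(\varepsilon',K)\big)\le D\left(\sum_{j=0}^{N-1}\Big(\frac{LD^{1+\gamma}}{\bar\varepsilon}\Big)^{j}\right)\left(\frac{\|\varepsilon-\varepsilon'\|}{\bar\varepsilon}\right)^{\gamma^{N-1}}.\tag{3.5}$$

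**Proof** Put $\delta=\|\varepsilon-\varepsilon'\|$, $a=\delta/\bar\varepsilon$, and $b=LD^{1+\gamma}/\bar\varepsilon$. If $a>1$, the right side of (3.5) is at least $D$, and there is nothing to prove.

Let $a\le1$. With $\omega(s)=Ls^\gamma$ we have $\Omega_j=a+b\,\Omega_{j-1}^\gamma$. Induction gives
$$\Omega_j\le(1+b+\dots+b^{j-1})\,a^{\gamma^{j-1}}.$$
Apply Lemma 3.2 to the points of $\Pi(\varepsilon',K)$, and then exchange $\varepsilon$ and $\varepsilon'$. □

The $P_0$ assumption cannot be weakened, even if all players have the same tolerance and only continuity is required.

**Theorem 3.4** *For a continuous operator $F$, the following statements are equivalent.*

(i) *$F$ is a $P_0$-mapping.*

(ii) *For all $K\in\mathcal K$ and all private costs, $\Pi(\cdot,K)$ is Hausdorff continuous on $(0,\infty)^N$.*

(iii) *For all boxes $K$ and all linear private costs, $\varepsilon\mapsto\Pi(\varepsilon\mathbf 1,K)$ is Hausdorff continuous on $(0,\infty)$.*

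(iv) *For all $K\in\mathcal K$, all private costs, and all $\varepsilon\in(0,\infty)^N$, the set $\Pi(\varepsilon,K)$ is a retract of $K$.*

(v) *For all boxes $K$, all linear private costs, and all $\varepsilon>0$, the set $\Pi(\varepsilon\mathbf 1,K)$ is connected.*

*Under (3.4), they are also equivalent to the validity of (3.5) for all $K$, all $\bar\varepsilon$, and all private costs.*

**Proof** The implications (ii)⇒(iii) and (iv)⇒(v) are immediate. As $F$ is uniformly continuous on $K$, Lemma 3.2 applies with some $\omega$ that is continuous at $0$. Then $\Omega_N(\delta)\to0$ as $\delta\to0$, which proves (i)⇒(ii). The last assertion follows from the equivalences and Theorem 3.3. Three implications remain.

**Step 1** *(i)⇒(iv).* Fix $K$, $g$, and $\varepsilon$, and take $\bar\varepsilon=\min_i\varepsilon_i$, $D=\operatorname{diam}K$, and $\omega$ as above. Choose functionals $\ell_{ik}$, $k\in\mathbb N$, of norm at most one that separate the points of the compact set $K_i$. For $\eta\in(0,1]$, put
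$$F_i^\eta(x)=F_i(x)+\eta\sum_k2^{-k}\ell_{ik}(x_i)\,\ell_{ik}.$$
On $K$, the operator $F^\eta$ has the $P_0$ property with strict inequality. It admits the same $\omega$ as $F$, because the added term depends only on $x_i$.

We show that $x$ has only one adjustment for $F^\eta$. Let $z,z'$ be two of them, with data $(t,y,\rho)$ and $(t',y',\rho')$, and put $p_i=F_i^\eta(z)-F_i^\eta(z')$. Since $y_i$ and $y_i'$ are best replies,
$$\langle p_i,x_i-y_i'\rangle\le\rho_i-\rho_i'\le\langle p_i,x_i-y_i\rangle .$$
By (3.2), $t_i$ is a nondecreasing function of $\rho_i$. Therefore, for every $i$,
$$\langle p_i,z_i'-z_i\rangle=t_i\langle p_i,x_i-y_i\rangle-t_i'\langle p_i,x_i-y_i'\rangle\ge(t_i-t_i')(\rho_i-\rho_i')\ge0 .$$
The strict $P_0$ inequality forces $z=z'$.

Denote this point by $T_\eta(x)$. The conditions defining an adjustment are closed in $(\eta,x,t,y)$, and $(t,y)$ ranges over a compact set. Hence $T_\eta(x)$ is jointly continuous in $(\eta,x)$.

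Let $e(x)=\max_i\max\{r_i(x)-\varepsilon_i,0\}$, with regrets computed for $F$. The regrets for $F$ and $F^\eta$ differ by at most $C\eta$, for some constant $C>0$. By Lemma 3.2,
$$e(T_\eta x)\le C\eta,\qquad\|T_\eta x-x\|\le D\,\Omega_N(e(x)+C\eta).$$

Choose $\eta_k\to0$ in $(0,1]$ with $\Omega_N((1+C)C\eta_k)\le2^{-k}$. Define $R_k(x)=T_{\min\{\eta_k,e(x)\}}(x)$ if $e(x)>0$, and $R_k(x)=x$ otherwise. Then
$$e(R_kx)\le C\eta_k,\qquad\|R_kx-x\|\le D\,\Omega_N((1+C)e(x)).$$
The second inequality shows that $R_k$ is continuous also where $e=0$.

The maps $R_{k+1}\circ\dots\circ R_1$ and $R_k\circ\dots\circ R_1$ differ by at most $2^{-k}D$, so these compositions converge uniformly. The limit is continuous, takes values in $\Pi(\varepsilon,K)$, and fixes this set pointwise.

**Step 2** *(v)⇒(i).* Let $x\neq y$ violate the $P_0$ property, with $S=\{i:x_i\ne y_i\}$ of least cardinality. For $s\in[0,1]^S$ and $i\in S$, put
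$$d_i=y_i-x_i,\qquad u_i(s)=\langle F_i(x)-F_i([x,y]_s),d_i\rangle .$$
Then $u_i(0)=0$, and there is $c>0$ with $u_i(\mathbf 1)\ge2c$ for all $i\in S$.

Given $b\in\mathbb R$, choose continuous linear costs with $g_i(d_i)=-b-\langle F_i(x),d_i\rangle$ for $i\in S$. Then
$$-f_i([x,y]_s,\,x_i+\sigma d_i)=(u_i(s)+b)(\sigma-s_i)\qquad(\sigma\in[0,1]).\tag{3.6}$$

Take $b=-c$ and $K=\prod_i[x_i,y_i]$. By (3.6), all regrets vanish at $x$ and at $y$. Choose $\varrho\in(0,1)$ such that $u_i(s)\le c/2$ for $\|s\|\le\varrho$. Taking $\sigma=0$ in (3.6), we get $\max_ir_i\ge c\varrho/2$ on $\{\|s\|=\varrho\}$. This set separates $x$ from $y$. So $\Pi(\varepsilon\mathbf 1,K)$ is disconnected for $0<\varepsilon<c\varrho/2$.

**Step 3** *(iii)⇒(i).* Keep the notation of Step 2, and consider the compact set
$$Z=\{s\in[0,1]^S:u_i(s)\le c\ \text{for all } i\in S\}.$$
Let $s\in Z$ and $z=[x,y]_s$. Then $z\ne y$, and for every $i\in S$ with $s_i<1$,
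$$\langle F_i(y)-F_i(z),y_i-z_i\rangle=(1-s_i)(u_i(s)-u_i(\mathbf 1))<0 .$$
Thus $z,y$ also violate the $P_0$ property. By minimality, $s_i<1$ for all $i\in S$. Hence $Z\subseteq[0,1-2\eta]^S$ for some $\eta>0$.

Take $b=0$ and any $\varepsilon\in(0,c\eta]$. The compact set
$$Z_\varepsilon=\{s\in[0,1-\eta]^S:u_i(s)(1-s_i)\le\varepsilon\ \text{for all } i\in S\}$$
contains $0$ and lies in $Z$. Let $a$ maximize $\sum_i s_i$ on $Z_\varepsilon$. Put $x'=[x,y]_a$ and $K=\prod_i[x_i',y_i]$. By (3.6), $x'\in\Pi(\varepsilon\mathbf 1,K)$.

Every other point of $K$ near $x'$ is $[x,y]_s$ with $s\ge a$, $s\ne a$, and $s\in[0,1-\eta]^S$. Such an $s$ is not in $Z_\varepsilon$, so (3.6) with $\sigma=1$ gives $\max_ir_i>\varepsilon$ there. By continuity, $\max_ir_i(x')=\varepsilon$. Thus a fixed neighborhood of $x'$ misses $\Pi(\varepsilon'\mathbf 1,K)$ for all $\varepsilon'<\varepsilon$, and (iii) fails. □

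For monotone operators, the number of players no longer affects the exponents.

**Theorem 3.5** *Let $F$ be continuous and monotone, let $\bar\varepsilon>0$, and let $\varepsilon,\varepsilon'\in[\bar\varepsilon,\infty)^N$.*

(a) *For every $K\in\mathcal K$ and all private costs,*
$$H\big(\Pi(\varepsilon,K),\Pi(\varepsilon',K)\big)\le\frac{1+\sqrt N}{2}\cdot\frac{\operatorname{diam}K}{\bar\varepsilon}\,\|\varepsilon-\varepsilon'\|.$$

(b) *Assume that $\operatorname{diam}A\le D$, that $\|F_i\|\le G$, and that each $g_i$ is $G$-Lipschitz. Assume also that $\|F_i(u)-F_i(v)\|\le L\|u-v\|^\gamma$ for all distinct $u,v\in A$, where $\gamma\in[0,1]$. Then, for all $K,K'\in\mathcal K$,*
$$H\big(\Pi(\varepsilon,K),\Pi(\varepsilon,K')\big)\le\kappa\,H(K,K')^{1/(2-\gamma)},$$
*where $\kappa$ depends only on $N,D,G,L,\gamma$, and $\bar\varepsilon$.*

**Proof** (a) Let $\delta=\|\varepsilon-\varepsilon'\|$ and $x\in\Pi(\varepsilon',K)$. Let $z=[x,y]_t$ be an adjustment of $x$ for $\varepsilon$. Monotonicity and (3.3) give
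$$0\ge\sum_it_i\langle F_i(z)-F_i(x),x_i-y_i\rangle\ge\sum_it_i(\rho_i-r_i(x))\ge\sum_it_i(\bar\varepsilon t_i-\delta).$$
With $a=\delta/\bar\varepsilon$, this reads $\sum_i(t_i-a/2)^2\le Na^2/4$. Hence $t_i\le a(1+\sqrt N)/2$ for all $i$, and (a) follows by symmetry.

(b) Put $h=H(K,K')\le D$. Given $x\in\Pi(\varepsilon,K)$, choose $x'\in K'$ with $\|x-x'\|\le h$. Let $z=[x',y]_t\in\Pi(\varepsilon,K')$ be an adjustment of $x'$ in $K'$. Since $y_i$ is within $h$ of $K_i$,
$$\langle F_i(x),x_i'-y_i\rangle+g_i(x_i')-g_i(y_i)\le\varepsilon_i+4Gh .$$

Put $\varrho=\|z-x\|$. If $\varrho\le2h$, the required bound follows from $h\le D$. Otherwise $\|t\|\ge\varrho/(2D)>0$. Insert $z_i-x_i=t_i(y_i-x_i')+(x_i'-x_i)$ into the monotonicity inequality and use (3.3). This gives
$$\bar\varepsilon\sum_it_i^2\le4Gh\sum_it_i+NLh\varrho^\gamma .$$
Dividing by $\|t\|$, we get
$$\frac{\bar\varepsilon\varrho}{2D}\le4NGh+2DNLh\varrho^{\gamma-1}.$$
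Since $\varrho\le D$, it follows that
$$\varrho^{2-\gamma}\le\frac{4ND}{\bar\varepsilon}\,(2GD^{1-\gamma}+DL)\,h .$$
Exchanging $K$ and $K'$ completes the proof. □

The next three examples, all with $g=0$, show that these estimates are sharp. The first concerns the exponent in (3.5) and, for $\gamma=1$, also the constant.

**Example 3.6** Let $A=K=[0,1]^N$ and $\varepsilon_0,L>0$. Put $F_1=-\varepsilon_0$ and $F_i(x)=-\varepsilon_0-Lx_{i-1}^\gamma$ for $i\ge2$. At the first index where two profiles differ, their values of $F_i$ agree. So $F$ is a $P_0$-mapping.

Here $r_i(x)=-F_i(x)(1-x_i)$, and $0\in\Pi(\varepsilon_0\mathbf 1,K)$. For $0<\delta<\varepsilon_0$, a point $x\in K$ lies in $\Pi((\varepsilon_0-\delta)\mathbf 1,K)$ exactly when
$$x_1\ge\frac{\delta}{\varepsilon_0},\qquad x_i\ge\frac{\delta+Lx_{i-1}^\gamma}{\varepsilon_0+Lx_{i-1}^\gamma}\quad(i\ge2).$$
The last fraction increases with $x_{i-1}$. Hence $x_N\ge c\,\delta^{\gamma^{N-1}}$ with $c>0$ independent of $\delta$. For $\gamma=1$ we obtain, as $\delta\to0$,
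$$x_N\ge(1+o(1))\,\frac{\delta}{\varepsilon_0}\sum_{j=0}^{N-1}\Big(\frac L{\varepsilon_0}\Big)^j,$$
which matches (3.5). Thus the best uniform Lipschitz constant has order $\bar\varepsilon^{-N}$, in contrast with the order $\bar\varepsilon^{-1}$ in [3, 4].

The constant in Theorem 3.5(a) cannot be lowered.

**Example 3.7** Let $A=K=[0,1]^N$ and $a=1/(1+\sqrt N)$. Put $F_1(x)=-1-a\sum_{j\ge2}x_j$ and $F_j(x)=-1+ax_1$ for $j\ge2$. The linear part is skew-symmetric, so $F$ is monotone. Again $r_i(x)=-F_i(x)(1-x_i)$, and $0\in\Pi(\mathbf 1,K)$.

Let $x$ be a point of $\Pi((1-\delta)\mathbf 1,K)$ nearest to $0$. Then $\|x\|=O(\delta)$, and
$$x_1-a\sum_{j\ge2}x_j\ge\delta-O(\delta^2),\qquad x_j+ax_1\ge\delta-O(\delta^2)\quad(j\ge2).$$
Adding $a$ times each of the latter inequalities to the first gives
$$x_1\ge\frac{1+a(N-1)}{1+a^2(N-1)}\,\delta-O(\delta^2)=\frac{1+\sqrt N}{2}\,\delta-O(\delta^2).$$

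The exponent in the uniform estimate of Theorem 3.5(b) cannot be raised, even for one player.

**Example 3.8** In the Euclidean plane, let $Ju=(-u_2,u_1)$ and $W(u)=(1+\max\{|u|-1,0\}^2)^{1/2}$. Let $\chi$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put
$$\Phi(u)=\chi(|u|)Ju+c\nabla W(u).$$
This field is bounded and Lipschitz, and it equals $J$ on the unit disc. The Jacobian of the first term is skew-symmetric outside the annulus $2\le|u|\le3$. The function $W$ is convex, with a positive definite Hessian on that annulus. So $\Phi$ is monotone for large $c$.

For $s\in(0,1)$, let $F(x)=(0,1)+s^\gamma\Phi(x/s)$. These operators are bounded and $\gamma$-Hölder uniformly in $s$. Take $A=K=[0,1]\times[-1,1]$ and $K'=[s^{2-\gamma},1]\times[-1,1]$. Then $0\in\Pi(1,K)$.

If $z\in K'$ and $|z|\le s/4$, the deviation to $(z_1,-1)$ gains
$$(1+s^{\gamma-1}z_1)(1+z_2)\ge(1+s)(1-s/4)>1 .$$
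Hence $H(\Pi(1,K),\Pi(1,K'))\ge s/4=\tfrac14H(K,K')^{1/(2-\gamma)}$.

Finally, for general convex games, (P) cannot be replaced by monotonicity of the vector of partial gradients.

**Example 3.9** Let $\theta_1=(x_1-x_2-1)^2$ and $\theta_2=(x_2-x_1-1)^2$ on $K=[-2,2]^2$. The map $(\partial_1\theta_1,\partial_2\theta_2)$ is monotone. Near the origin, however,
$$\max\{r_1,r_2\}=(1+|x_1-x_2|)^2 .$$
So $\varepsilon\mapsto\Pi(\varepsilon\mathbf 1,K)$ is discontinuous at $1$. The hypotheses of Theorems 3.3–3.5 therefore cannot be transferred from $F$ to $F+\nabla g$.

## 4. Applications

We first let all the data vary. We then make the conditions of Section 3 explicit for two standard classes of games.

### 4.1. Parametric variational inequalities

Let $U,V$ be subsets of normed spaces, let $K:U\to\mathcal K$, and let $F$ depend on $\mu\in V$. Denote by $\Pi(\varepsilon,\lambda,\mu)$ the approximate solution set for $K(\lambda)$, $F(\cdot,\mu)$, and $g=0$.

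**Corollary 4.1** *Let $A$ and $F$ be bounded, and suppose that:*

(a) *$K$ is $\alpha$-Hölder on $U$ for the Hausdorff distance;*

(b) *each $F(\cdot,\mu)$ is a $P_0$-mapping and is $\gamma$-Hölder on $A$, uniformly in $\mu$, where $\gamma\in(0,1]$;*

(c) *$F(x,\cdot)$ is $\beta$-Hölder on $V$, uniformly in $x$.*

*Put $\vartheta=\gamma^{N-1}$. For every $\bar\varepsilon>0$ there is $\kappa$ such that, on $[\bar\varepsilon,\infty)^N\times U\times V$,*
$$H\big(\Pi(\varepsilon,\lambda,\mu),\Pi(\varepsilon',\lambda',\mu')\big)\le\kappa\big(\|\varepsilon-\varepsilon'\|^{\vartheta}+\|\mu-\mu'\|^{\beta\vartheta}+\|\lambda-\lambda'\|^{\alpha\gamma\vartheta}\big).$$
*If each $F(\cdot,\mu)$ is monotone, the three exponents can be replaced by $1$, $\beta$, and $\alpha/(2-\gamma)$.*

**Proof** Change one argument at a time. Replacing $\mu$ by $\mu'$ changes all regrets by at most a constant times $\|\mu-\mu'\|^\beta$. Next, put $h=H(K(\lambda),K(\lambda'))\le\operatorname{diam}A$. Passing from a point of $K(\lambda)$ to a nearest point of $K(\lambda')$ moves it by at most $h$ and changes its regrets by at most a constant times $h^\gamma$. In both cases Theorem 3.3 removes the excess regret. In the monotone case, use Theorem 3.5 instead. □

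**Remark 4.2** We do not claim that the exponent $\alpha\gamma\vartheta$ is optimal. For $N=1$, the monotone estimate also covers the weak vector variational inequalities of [4]. By [4, Lemma 2.6], their approximate solution sets are unions of scalarized ones, and our constants are uniform over the bounded base of the dual cone. Thus, on compact constraint sets, the affine operator in [4, Corollary 4.4] may be replaced by one that is $\gamma$-Hölder uniformly in $\mu$, with exponent $\alpha/(2-\gamma)$ in $\lambda$.

### 4.2. Finite games

In a *polymatrix game*, each $A_i$ is a probability simplex and $F_i(x)=\sum_{j\ne i}B_{ij}x_j$ for matrices $B_{ij}$; see [6] for the zero-sum case. For $N=2$ these are the bimatrix games. Call the game *stable* if the equivalent statements of Theorem 3.4 hold. By Theorem 3.3, its approximate equilibrium maps are then Lipschitz on every $[\bar\varepsilon,\infty)^N$.

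Let $E_i$ be the direction space of $A_i$, that is, the vectors with coordinate sum zero. The *interaction* of $i$ with $j$ is the bilinear form $b_{ij}(u,v)=u^{\mathsf T}B_{ij}v$ on $E_i\times E_j$; we put $b_{ii}=0$. Draw an arc $i\to j$ when $b_{ij}\ne0$.

Call the game a *hierarchy of weighted zero-sum games* if there are weights $w_i>0$ such that
$$w_ib_{ij}(u,v)+w_jb_{ji}(v,u)=0\qquad(u\in E_i,\ v\in E_j)\tag{4.1}$$
whenever $i$ and $j$ lie in the same strongly connected component of this graph.

**Theorem 4.3** *Every hierarchy of weighted zero-sum games is stable. Conversely, if $N=2$, or if no $b_{ij}$ has rank one, then a stable polymatrix game is such a hierarchy.*

**Proof** By Theorem 3.4 and homogeneity, stability means the following:

$(*)$ for every nonzero $d\in\prod_iE_i$ there is $i$ with $d_i\ne0$ and $\sum_jb_{ij}(d_i,d_j)\ge0$.

**Step 1** *Hierarchies satisfy $(*)$.* Among the components on which $d$ does not vanish, choose one, $C$, from which no other such component can be reached. Then $b_{ij}(d_i,d_j)=0$ for $i\in C$ and $j\notin C$. By (4.1),
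$$\sum_{i\in C}w_i\sum_jb_{ij}(d_i,d_j)=0.$$
The terms with $d_i=0$ vanish, so one of the others is nonnegative.

**Step 2** *Determinants.* Assume $(*)$ from now on. For every set $T$ of players and every $d$,
$$\det\big(b_{ij}(d_i,d_j)\big)_{i,j\in T}\ge0 .\tag{4.2}$$
Otherwise this matrix has a real eigenvalue $-\nu<0$, with a real eigenvector $s$. Put $d_i'=s_id_i$ on $T$ and $d_i'=0$ elsewhere. Then $\sum_jb_{ij}(d_i',d_j')=-\nu s_i^2$ for $i\in T$. So $d'\ne0$, and $d'$ violates $(*)$.

**Step 3** *Pairs of players.* Let $i\to j$ be an arc, and put $p(u,v)=b_{ij}(u,v)$ and $q(u,v)=-b_{ji}(v,u)$. By (4.2), $pq\ge0$.

Two linear forms with nonnegative product are linearly dependent. Hence, within $\{p\ne0\}$, the ratio $q/p$ is unchanged when only $u$ or only $v$ changes. Given $(u,v)$ and $(u',v')$ in this set, there is $v''$ with $p(u,v'')\ne0$ and $p(u',v'')\ne0$. So the ratio is constant on this dense set, and
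$$b_{ji}(v,u)=-c_{ij}b_{ij}(u,v)\quad\text{with } c_{ij}\ge0 .$$
If $c_{ij}>0$, then $j\to i$ is an arc and $c_{ij}c_{ji}=1$.

Call a directed cycle *balanced* if the product of the $c_{ij}$ along it is $1$. Suppose that all cycles are balanced. Then $c_{ij}>0$ on every arc inside a component, and the product along every closed walk is $1$. The rule $w_j=w_i/c_{ij}$ therefore defines consistent positive weights on each component, and (4.1) holds. Cycles of length two are always balanced, which settles the case $N=2$.

**Step 4** *Longer cycles.* Assume that no interaction has rank one. Suppose that $1\to2\to\dots\to\ell\to1$ is a shortest unbalanced cycle, so $\ell\ge3$.

No arc $i\to j$ joins two nonconsecutive vertices of this cycle. Indeed, such an arc would close a shorter, hence balanced, cycle with the path from $j$ to $i$. Then $c_{ij}>0$, and the arc $j\to i$ would close a second shorter cycle with the remaining path. Multiplying the two products would show that the original cycle is balanced.

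Put $a_k=b_{k,k+1}(d_k,d_{k+1})$ and $c_k=c_{k,k+1}$, with indices modulo $\ell$. For $T=\{1,\dots,\ell\}$, the matrix in (4.2) has the entries $a_k$ at $(k,k+1)$, the entries $-c_ka_k$ at $(k+1,k)$, and zeros elsewhere. Only the two rotations and, for even $\ell$, the two perfect matchings of the cycle contribute to its determinant $\Delta$. Thus
$$\Delta=\Big(1-\prod_kc_k\Big)\prod_ka_k\quad(\ell\text{ odd}),\qquad\Delta=(c'P-Q)(P-c''Q)\quad(\ell\text{ even}).$$
Here $P$ and $c'$ are the products of the $a_k$ and of the $c_k$ over odd $k$, and $Q$ and $c''$ are those over even $k$. In the even case $c'c''\ne1$, so the two factors are independent linear forms in $(P,Q)$.

Choose the $d_k$, $k\ne2$, so that $a_3,\dots,a_\ell$ are nonzero and the functionals $b_{12}(d_1,\cdot)$ and $b_{23}(\cdot,d_3)$ are independent. This is possible because each requirement fails only on a proper algebraic subset; for the last one we use $\operatorname{rank}b_{12}\ge2$.

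As $d_2$ varies, $(a_1,a_2)$ takes every value in $\mathbb R^2$. For either parity of $\ell$, some choice gives $\Delta<0$. This contradicts (4.2). □

**Remark 4.4** A bimatrix game is thus stable exactly when one interaction vanishes or the game is strategically zero-sum in the sense of Moulin and Vial [18]. Step 3 is close in spirit to the proportionality results of [1, 18].

For $N\ge3$ the rank assumption is needed. Give three players two actions each, identify $A_i$ with $[0,1]$, and let $F(x)=(x_2,x_3,x_1)$. A violation of $(*)$ would require $d_1d_2$, $d_2d_3$, and $d_3d_1$ all to be negative, which is impossible. So this game is stable, although (4.1) fails.

### 4.3. Quadratic games

Let $A_i=\mathbb R^{n_i}$, and let $Q=(Q_{ij})$ be a block matrix with symmetric positive definite diagonal blocks. Consider the convex game with costs
$$\theta_i(x)=\tfrac12\langle Q_{ii}x_i,x_i\rangle+\sum_{j\ne i}\langle Q_{ij}x_j,x_i\rangle+\langle p_i,x_i\rangle .$$

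**Corollary 4.5** *The $\varepsilon$-Nash equilibrium map is Lipschitz on $[\bar\varepsilon,\infty)^N$ for all $\bar\varepsilon>0$, all $K\in\mathcal K$, and all $p$ if and only if*
$$\max_i\,\langle(Qd)_i,d_i\rangle>0\quad\text{for every } d\ne0 .\tag{4.3}$$

**Proof** We apply Theorem 3.1(b). Put $d=y-x$ and $\sigma_i=-\langle\nabla_i\theta_i(y_i,x_{-i}),d_i\rangle$. By strict convexity, $-f_i(x,y_i)=m_i(x,y_i)>0$ holds exactly when $d_i\ne0$ and $\sigma_i\ge0$.

Differentiation gives $M_{ij}=\langle Q_{ij}d_j,d_i\rangle$ for $j\ne i$, and $M_{ii}=\langle Q_{ii}d_i,d_i\rangle+\sigma_i$. With $d_i'=s_id_i$, it follows that
$$s_i(Ms)_i=\langle(Qd')_i,d_i'\rangle+\sigma_is_i^2 .$$
So (4.3) implies (P′).

Conversely, let $d$ violate (4.3). Take $x=0$ and $y=d$, let $s$ be the indicator vector of $\{i:d_i\ne0\}$, and choose $p$ so that all $\sigma_i$ vanish. Then (P′) fails. □
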